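\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ForCL}{\mathcal{L}_{CL}}
\newcommand{\ForT}{\mathcal{L}_T}
\newcommand{\supp}{\rightsquigarrow}
\newcommand{\most}{\mathit{most}}
\newcommand{\logic}{SBTrust}

\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Likely Sets + Towers = Completeness of \logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong completeness of \logic, the logic of decision trust of Aldini, Ciabattoni, Pichler and Tagliaferri. Each preference frame of our canonical model is a disjoint union of towers, one per propositional formula, ordered by height. Its maximal states can be read off the definition, and no auxiliary deontic axioms have to be derived. The same proof gives completeness for models with reflexive and transitive preference relations.
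\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Decision trust} concerns an agent's readiness to rely on a statement that may turn out to be false. The logic \logic~\cite{ACPT} analyses it through a belief modality $B$ and a non-monotonic conditional $\varphi\supp\psi$, read ``$\varphi$ supports $\psi$''. An agent trusts $\psi$ on the grounds of $\varphi$ when she believes both $\varphi$ and $\varphi\supp\psi$. The main theorem of~\cite{ACPT} is that the calculus of \logic\ is strongly complete for Trust models: $\Phi\models\alpha$ implies $\Phi\vdash\alpha$, for an arbitrary set of assumptions $\Phi$.

The difficulty is to order copies of maximal consistent sets so that the maximal $\delta$-states verify exactly what $\delta$ supports. We do this with one \emph{tower} for each formula $\varphi$. The ground level holds the sets that contain everything $\varphi$ supports. Each of the infinitely many upper levels holds the sets that omit $\varphi$. Higher states are more likely, and different towers are incomparable. If some set contains $\delta$ and omits $\varphi$, it recurs at every upper level, and the tower has no maximal $\delta$-state. Otherwise all $\delta$-states of the tower are at ground level, where the axioms show that they verify what $\delta$ supports.

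After discussing earlier proofs, we recall the calculus (Sect.~\ref{sect:syn}) and the semantics (Sect.~\ref{sect:sem}). Sect.~\ref{sect:res} proves soundness and completeness, assuming only classical reasoning and Lindenbaum's lemma. The complexity results of~\cite{ACPT} are not treated here.

\subsection{Completeness for preference semantics: state of the art}\label{sect:art}

Three lines of work are relevant.

\begin{itemize}
\item \textbf{Canonical models with labelled states}: the closest work is the proof in~\cite{ACPT}, which adapts a construction of Grossi, van der Hoek and Kuijer~\cite{GHK}. A state consists of a maximal consistent set, a formula and an index in $\{0,1,2\}$. The preference relation is the union of a relation defined by logical conditions and a cycle on the indices. From this proof we keep the labelling by formulas, the notion of a $\varphi$-likely set, the partition according to support formulas, and the roles of the axioms \textbf{SH} and \textbf{ST}. We replace the states, the ordering and the syntactic preparation; see Remark~\ref{rem:comparison}.

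\item \textbf{Completeness in dyadic deontic logic}: support corresponds to the non-nested fragment of \AA qvist's system $\F$, which Parent~\cite{Parent15} proved complete. It is known that requiring transitivity does not change that logic; see~\cite{Goble,Parent22}. These theorems concern calculi with nested modalities. To use them for \logic, one would still have to eliminate nesting from derivations and add belief.

\item \textbf{Models assembled from copies}: several states may carry the same world already in~\cite{KLM}. Infinite chains of copies, which prevent a world from being best, appear in Schlechta's representation theorems~\cite{Schlechta}. As far as we recall, Goble~\cite{Goble} also indexes copies by natural numbers. Rozplokhas~\cite{Rozplokhas}, following Friedman and Halpern~\cite{FH}, shrinks a given countermodel by placing blocks of worlds above chosen witnesses, in one case obtaining a union of incomparable chains. Our towers combine these devices, for which we claim no priority.
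\end{itemize}

\section{Syntax and axiomatization}\label{sect:syn}

The definitions in this section and the next are those of~\cite{ACPT}. Over a countable set of variables $p$, and with $*\in\{\land,\lor,\to,\leftrightarrow\}$, the sets $\ForCL$ of propositional formulas and $\ForT$ of all formulas are generated by
\[
\varphi ::= \bot \mid p \mid \varphi*\varphi \mid \neg\varphi,
\qquad
\alpha ::= \varphi \mid \varphi\supp\varphi \mid B(\alpha) \mid \alpha*\alpha \mid \neg\alpha .
\]
The letters $\varphi,\psi,\chi,\delta,\theta$ range over $\ForCL$, and $\alpha,\beta$ over $\ForT$. A \emph{support literal} is a formula $\varphi\supp\psi$ or $\neg(\varphi\supp\psi)$. Trust is the abbreviation $T_\varphi\psi:=B(\varphi)\land B(\varphi\supp\psi)$, so it needs no separate treatment.

\begin{definition}\label{def:calculus}
The theorems of \logic\ (written $\vdash\alpha$) are generated from the classical tautologies and the schemata
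\[
\begin{array}{ll}
(\mathbf{ID}) & \varphi\supp\varphi\\
(\mathbf{ST}) & (\varphi\supp\bot)\to\neg\varphi\\
(\mathbf{SH}) & ((\varphi\land\delta)\supp\psi)\to(\varphi\supp(\delta\to\psi))\\
(\mathbf{LL+}) & (\neg(\varphi\leftrightarrow\delta)\supp\bot)\to((\varphi\supp\psi)\leftrightarrow(\delta\supp\psi))\\
(\mathbf{KB}) & B(\alpha\to\beta)\to(B(\alpha)\to B(\beta))\\
(\mathbf{DB}) & B(\alpha)\to\neg B(\neg\alpha)\\
(\mathbf{4B}) & B(\alpha)\to B(B(\alpha))
\end{array}
\]
by Modus Ponens, necessitation $\mathbf{NB}$ (from $\alpha$ infer $B(\alpha)$), and the rules
\[
\mathbf{RCK}:\ \frac{(\theta_1\land\dots\land\theta_k)\to\psi}
{((\delta\supp\theta_1)\land\dots\land(\delta\supp\theta_k))\to(\delta\supp\psi)}
\qquad
\mathbf{S5_F}:\ \frac{\lambda\to\chi}{\lambda\to(\neg\chi\supp\bot)}
\]
where $k\geq 1$ and $\lambda$ is a non-empty conjunction of support literals.
\end{definition}

Derivability from assumptions is the usual local notion, which obeys the deduction theorem: $\Phi\vdash\alpha$ means that $\vdash(\beta_1\land\dots\land\beta_k)\to\alpha$ for some $\beta_1,\dots,\beta_k\in\Phi$. Here the empty conjunction is allowed and stands for $\neg\bot$.

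\section{Semantics}\label{sect:sem}

Given a binary relation $\succeq$, say that $t$ is \emph{strictly above} $s$ if $t\succeq s$ and $s\not\succeq t$. For a set $X$ of states, $\most(X)$ is the set of its \emph{maximal} elements, those with no element of $X$ strictly above them.

\begin{definition}[Trust model and truth conditions]\label{def:model}
Consider a structure $\M=\langle S,(S_i)_{i\in I},(\succeq_i)_{i\in I},R,V\rangle$, where $(S_i)_{i\in I}$ is a partition of $S$, each $\succeq_i$ is a binary relation on $S_i$, $R$ is a binary relation on $S$, and $V$ maps variables to subsets of $S$. The connectives and $\bot$ are interpreted classically, and for $s\in S_i$:
\begin{itemize}
\item $\M,s\models p$ iff $s\in V(p)$;
\item $\M,s\models\varphi\supp\psi$ iff $\most(\|\varphi\|_i)\subseteq\|\psi\|_i$;
\item $\M,s\models B(\alpha)$ iff $\M,t\models\alpha$ whenever $sRt$.
\end{itemize}
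Here $\|\varphi\|_i:=\{t\in S_i:\M,t\models\varphi\}$, and $\most$ refers to $\succeq_i$. The structure is a \emph{Trust model} if $R$ is serial and transitive and \emph{limitedness} holds: $\|\varphi\|_i\neq\emptyset$ implies $\most(\|\varphi\|_i)\neq\emptyset$, for all $i\in I$ and $\varphi\in\ForCL$.
\end{definition}

We write $\Phi\models\alpha$ if $\alpha$ is true at every state of a Trust model at which all members of $\Phi$ are true.

\section{Soundness and completeness of \logic}\label{sect:res}

Soundness is routine, and we include it to have both directions at hand.

\begin{theorem}[Soundness]\label{teo:soundness}
For all $\Phi\subseteq\ForT$ and $\alpha\in\ForT$, if $\Phi\vdash\alpha$ then $\Phi\models\alpha$.
\end{theorem}

\begin{proof}
It suffices to show that theorems are valid. \textbf{ID} holds because $\most(X)\subseteq X$. By limitedness, $\chi\supp\bot$ is true in $S_i$ iff $\|\chi\|_i=\emptyset$, which gives \textbf{ST} and \textbf{LL+}. For \textbf{SH}, a maximal $\varphi$-state that satisfies $\delta$ remains maximal in the subset $\|\varphi\land\delta\|_i$. If the premise of \textbf{RCK} is valid, then $\bigcap_j\|\theta_j\|_i\subseteq\|\psi\|_i$, and its conclusion follows. For $\mathbf{S5_F}$, if $\lambda$ is true at one state of $S_i$, it is true at all of them, so validity of $\lambda\to\chi$ gives $\|\neg\chi\|_i=\emptyset$. Finally, \textbf{KB} and \textbf{NB} are sound for any $R$, \textbf{DB} for serial $R$, and \textbf{4B} for transitive $R$.
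\end{proof}

For completeness we prove two lemmas about the calculus, define the towers, and determine their maximal states.

A set $\Delta\subseteq\ForT$ is a \emph{maximal consistent set} (MCS) if $\Delta\not\vdash\bot$ and $\Delta$ contains $\alpha$ or $\neg\alpha$ for each $\alpha$. Every MCS is closed under $\vdash$, and membership in it respects the classical connectives. We use Lindenbaum's lemma in the following form.

\begin{fact}\label{fact:lind}
If $\alpha$ belongs to every MCS that includes $\Phi$, then $\Phi\vdash\alpha$.
\end{fact}

\begin{definition}\label{def:class}
Call two MCSs equivalent if they contain the same support literals. Let $I$ be the set of equivalence classes. For $K\in I$, let $\Lambda_K$ be the set of support literals shared by its members.
\begin{itemize}
\item A formula \emph{holds throughout $K$} if it belongs to every member of $K$.
\item A set $\Delta\in K$ is \emph{$\varphi$-likely} if it contains every $\theta$ with $\varphi\supp\theta\in\Lambda_K$.
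\end{itemize}
\end{definition}

Since $\Lambda_K$ contains each support formula or its negation, $K$ consists of exactly the MCSs that include $\Lambda_K$. By \textbf{ID}, every $\varphi$-likely set contains $\varphi$. In what follows, $K$ is an arbitrary class.

\begin{lemma}[Replacement]\label{lem:replace}
If $\varphi\leftrightarrow\delta$ holds throughout $K$, then $\varphi\supp\psi\in\Lambda_K$ iff $\delta\supp\psi\in\Lambda_K$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:lind}, $\vdash\lambda\to(\varphi\leftrightarrow\delta)$ for a conjunction $\lambda$ of members of $\Lambda_K$, which we may take to be non-empty. Rule $\mathbf{S5_F}$ gives $\vdash\lambda\to(\neg(\varphi\leftrightarrow\delta)\supp\bot)$. By \textbf{LL+}, every member of $K$ therefore contains $(\varphi\supp\psi)\leftrightarrow(\delta\supp\psi)$.
\end{proof}

\begin{lemma}[Likely sets]\label{lem:likely}
If every $\delta$-likely member of $K$ contains $\psi$, then $\delta\supp\psi\in\Lambda_K$.
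\end{lemma}

\begin{proof}
Let $\Theta:=\{\theta:\delta\supp\theta\in\Lambda_K\}$, which is non-empty by \textbf{ID}. Fact~\ref{fact:lind} gives $\Lambda_K\cup\Theta\vdash\psi$. So there are $\theta_1,\dots,\theta_k\in\Theta$, with $k\geq1$, such that
\[
\chi:=(\theta_1\land\dots\land\theta_k)\to\psi
\]
holds throughout $K$. Then $(\delta\land\chi)\leftrightarrow\delta$ also holds throughout $K$. As $(\delta\land\chi)\supp\chi$ is a theorem by \textbf{ID} and \textbf{RCK}, Lemma~\ref{lem:replace} yields $\delta\supp\chi\in\Lambda_K$. Applying \textbf{RCK} to the tautology $(\theta_1\land\dots\land\theta_k\land\chi)\to\psi$, we obtain $\delta\supp\psi\in\Lambda_K$.
\end{proof}

We now build the model. The state $(\Delta,\varphi,n)$ is a copy of $\Delta$ at level $n$ of the tower of $\varphi$, and we say that it \emph{carries} $\Delta$.

\begin{definition}[Canonical model]\label{def:can}
Let $\M^{c}:=\langle S,(S_K)_{K\in I},(\succeq_K)_{K\in I},R,V\rangle$, where $S:=\bigcup_{K\in I}S_K$ and:
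\begin{itemize}
\item $S_K$ consists of the triples $(\Delta,\varphi,n)\in K\times\ForCL\times\mathbb{N}$ such that
\[
n=0 \text{ and } \Delta \text{ is $\varphi$-likely},
\qquad\text{or}\qquad
n>0 \text{ and } \varphi\notin\Delta;
\]
\item on $S_K$, $(\Omega,\psi,m)\succeq_K(\Delta,\varphi,n)$ iff $\psi=\varphi$ and $m\geq n$;
\item $(\Delta,\varphi,n)\,R\,(\Omega,\psi,m)$ iff $\{\beta:B(\beta)\in\Delta\}\subseteq\Omega$;
\item $V(p):=\{(\Delta,\varphi,n)\in S:p\in\Delta\}$.
\end{itemize}
We put $[\delta]_K:=\{(\Delta,\varphi,n)\in S_K:\delta\in\Delta\}$.
\end{definition}

Every MCS $\Delta$ is carried by a state, for instance by $(\Delta,\bot,1)$. In particular the sets $S_K$ are non-empty, and they partition $S$. The next lemma contains all that we need to know about the towers.

\begin{lemma}[Towers]\label{lem:towers}
$\delta\supp\psi\in\Lambda_K$ iff $\most([\delta]_K)\subseteq[\psi]_K$.
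\end{lemma}

\begin{proof}
The sets carried by the states strictly above $(\Delta,\varphi,n)$ are exactly the members of $K$ that omit $\varphi$. Hence, for $(\Delta,\varphi,n)\in[\delta]_K$,
\begin{equation}\label{eq:max}
(\Delta,\varphi,n)\in\most([\delta]_K)
\quad\text{iff}\quad
\delta\to\varphi \text{ holds throughout } K.
\end{equation}

$(\Rightarrow)$ Let $(\Delta,\varphi,n)\in\most([\delta]_K)$. Then $\delta\in\Delta$, and $\varphi\in\Delta$ by~\eqref{eq:max}. So $n=0$ and $\Delta$ is $\varphi$-likely. Also by~\eqref{eq:max}, $(\varphi\land\delta)\leftrightarrow\delta$ holds throughout $K$. Lemma~\ref{lem:replace} gives $(\varphi\land\delta)\supp\psi\in\Lambda_K$, and \textbf{SH} gives $\varphi\supp(\delta\to\psi)\in\Lambda_K$. Thus $\Delta$ contains $\delta\to\psi$, and therefore $\psi$.

$(\Leftarrow)$ Let $\Delta\in K$ be $\delta$-likely. Then $(\Delta,\delta,0)$ lies in $[\delta]_K$ and is maximal there by~\eqref{eq:max}, so $\psi\in\Delta$. Lemma~\ref{lem:likely} now gives $\delta\supp\psi\in\Lambda_K$.
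\end{proof}

The remaining steps are the standard ones of a canonical model argument.

\begin{lemma}[Truth lemma]\label{lem:truth}
If $s$ carries $\Delta$, then $\M^{c},s\models\alpha$ iff $\alpha\in\Delta$.
\end{lemma}

\begin{proof}
By induction on $\alpha$. The cases of variables, $\bot$ and the connectives are immediate. They give $\|\delta\|_K=[\delta]_K$ for all $\delta\in\ForCL$, so the case $\alpha=\delta\supp\psi$ is Lemma~\ref{lem:towers}.

Let $\alpha=B(\beta)$. Since every MCS is carried by a state, the induction hypothesis shows that $\M^c,s\models B(\beta)$ iff $\beta$ belongs to every MCS including $\{\beta':B(\beta')\in\Delta\}$. This is clearly so if $B(\beta)\in\Delta$. Conversely, if it is so, Fact~\ref{fact:lind} gives $\vdash(\beta_1\land\dots\land\beta_k)\to\beta$ with each $B(\beta_j)\in\Delta$. Then $B(\beta)\in\Delta$ by \textbf{NB} and \textbf{KB}.
\end{proof}

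\begin{lemma}\label{lem:model}
$\M^{c}$ is a Trust model, and each $\succeq_K$ is reflexive and transitive.
\end{lemma}

\begin{proof}
The claim about $\succeq_K$ is immediate from its definition.

\emph{Limitedness}: if $\|\delta\|_K=[\delta]_K$ is non-empty, some member of $K$ contains $\delta$. Then $\delta\supp\bot\notin\Lambda_K$ by \textbf{ST}, so $\most([\delta]_K)\neq\emptyset$ by Lemma~\ref{lem:towers}.

\emph{Seriality}: \textbf{NB} gives $\vdash B(\neg\bot)$, whence $\vdash\neg B(\bot)$ by \textbf{DB}. By Lemma~\ref{lem:truth}, $B(\bot)$ is false at every state, so every state has an $R$-successor.

\emph{Transitivity}: let $sRt$ and $tRu$, where $s,t,u$ carry $\Delta,\Omega,\Pi$. If $B(\beta)\in\Delta$, then $B(B(\beta))\in\Delta$ by \textbf{4B}, so $B(\beta)\in\Omega$ and $\beta\in\Pi$. Hence $sRu$.
\end{proof}

\begin{theorem}[Completeness]\label{teo:completeness}
For all $\Phi\subseteq\ForT$ and $\alpha\in\ForT$, if $\Phi\models\alpha$ then $\Phi\vdash\alpha$. This remains true if $\models$ is defined using only Trust models whose preference relations are reflexive and transitive.
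\end{theorem}

\begin{proof}
Suppose $\Phi\not\vdash\alpha$. By Fact~\ref{fact:lind}, some MCS $\Delta$ includes $\Phi$ and omits $\alpha$. By Lemma~\ref{lem:truth}, the state $(\Delta,\bot,1)$ of $\M^c$ satisfies $\Phi$ and falsifies $\alpha$. By Lemma~\ref{lem:model}, $\M^c$ is a model of the required kind.
\end{proof}

\begin{remark}\label{rem:comparison}
The proof in~\cite{ACPT} is shortened in two places (we use the numbering of the arXiv version).

$(i)$ That proof first derives translations of the axioms $\mathbf{K_\Box}$ and $\mathbf{Nec}$ of $\F$ and of necessitation for $\Box$ (Theorem~2 there). Here Lemma~\ref{lem:replace} makes these derivations unnecessary. In particular it yields Lemma~\ref{lem:likely}, which is the contrapositive of Lemma~1 there.

$(ii)$ That proof locates the maximal states by playing the cyclic clause of its relation against the logical one (Lemma~2 and Corollaries~1 and~2 there). Here the relation only compares levels, so~\eqref{eq:max} is immediate and Lemma~\ref{lem:towers} replaces all three statements.

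As a result, each of $\mathbf{S5_F}$, $\mathbf{LL+}$, $\mathbf{SH}$ and $\mathbf{ST}$ is invoked at just one point of the completeness proof.
\end{remark}

\section{Conclusions}\label{sect:con}

Strong completeness of \logic\ follows from a replacement lemma and a canonical model ordered by height. Although this ordering is transitive, it does not validate cautious monotonicity, which \logic\ is designed to reject. The refund scenario of~\cite{ACPT} shows how the infinite towers make this possible.

\begin{example}
Let $d$, $r$ and $g$ say that an item is defective, that it is refunded, and that the vendor is good. The formulas $d\supp r$, $d\supp\neg g$ and $\neg((d\land r)\supp\neg g)$ are jointly satisfiable~\cite[Example~12]{ACPT}, so by soundness they lie in some $\Lambda_K$. By Lemma~\ref{lem:likely}, some $(d\land r)$-likely $\Delta\in K$ contains $g$. The state $(\Delta,d\land r,0)$ is a maximal $(d\land r)$-state, and it refutes $(d\land r)\supp\neg g$.

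By Lemma~\ref{lem:replace}, some $\Omega\in K$ contains $d$ and omits $r$. A copy of $\Omega$ stands at every upper level of the tower of $d\land r$. This tower thus has no maximal $d$-state, and it refutes neither $d\supp r$ nor $d\supp\neg g$. The maximal $d$-states demanded by limitedness are supplied by the tower of $d$.
\end{example}

\end{document}
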